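\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{On the Sparsity of Nearly Optimal Interpolation\\ in Algebraic Multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric positive definite system and a fixed smoother, an optimal two-grid method with $r$ coarse variables is obtained from $r$ eigenvectors. Its interpolation operator is in general dense. We determine how much is lost in the worst case if only $s$ nonzeros per row are allowed, $1\le s\le r$. The symmetrized smoother is assumed to be spectrally equivalent to the diagonal. For every symmetric positive definite M-matrix there is such an interpolation operator with at most $\lceil(1+\eps)r\rceil$ columns whose two-grid condition number exceeds the optimal one by a factor $O_\eps(\log(r+1)/\log(s+1))$. Shifted Laplacians of large graphs of bounded degree show that this order cannot be improved, even with polynomially many columns in $r$. Without the M-matrix property no such result holds. There are ill-conditioned matrices with five nonzeros per row for which, even with many more columns, a nearly optimal interpolation operator needs $r/6$ nonzeros per row on average. The upper bound is an existence result and does not provide a fast setup algorithm.
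\end{abstract}

\section{Introduction}
We consider two-grid methods for the linear system
\[
Ax=b,
\]
where $A\in\R^{n\times n}$ is symmetric positive definite (SPD). Such a method is specified by a smoother $M^{-1}$, with $M+M^T-A$ positive definite, and by a real interpolation operator $P$ of full column rank. With the coarse grid matrix $A_C=P^TAP$, the error propagation operators are
\[
E_{TG}=(I-M^{-T}A)(I-PA_C^{-1}P^TA),\qquad
E_{STG}=E_{TG}(I-M^{-1}A)=I-B_{STG}A .
\]
Let $X=M^T(M+M^T-A)^{-1}M$ be the symmetrized smoother, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $X^{-1}A$. For an SPD matrix $G$ we put
\[
K_G(P)=\max_{v\ne0}\ \min_{y}\ \frac{\|v-Py\|_G^2}{\|v\|_A^2}.
\]
This number depends only on the range $\ran(P)$. Linearly dependent columns can therefore be deleted, and we will not check the rank of the operators we construct.

Part (a) of the following theorem goes back to Falgout, Vassilevski and Zikatanov \cite{FVZ}. For part (b) see \cite{Bra,XZ}. Garc\'ia Ramos and Nabben \cite{GN} derived (b) from a description of the whole spectrum and stated it also for the spectral radius $\rho$ and the spectral condition number $\kappa$.

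\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] If $\{0\}\neq\ran(P)\ne\R^n$, then $\|E_{TG}\|_A^2=\|E_{STG}\|_A=\rho(E_{STG})=1-1/K_X(P)$ and $\kappa(B_{STG}A)=K_X(P)$.
\item[(b)] For $1\le r<n$, the minimum of $K_X(P)$ over all $P$ with $r$ columns is $1/\lambda_{r+1}$. It is attained by the matrix $P_{\rm opt}$ of eigenvectors for $\lambda_1,\dots,\lambda_r$.
\end{enumerate}
\end{theorem}

In general $P_{\rm opt}$ has $r$ nonzeros in each row, whereas algebraic multigrid (AMG) methods need sparse operators. We ask how far Theorem~\ref{thm:known}(b) can be strengthened in this direction. The \emph{loss} of an operator $P$ is $\lambda_{r+1}K_X(P)$, the ratio of its condition number to that of $P_{\rm opt}$.

Let $D=\diag(A)$, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $D^{-1}A$. We assume that
\begin{equation}\label{eq:smoother}
\omega^{-1}D\preceq X\preceq\omega D
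\end{equation}
for a constant $\omega$. The loss then agrees with $\mu_{r+1}K_D(P)$ up to a factor $\omega^2$, and we work with the latter quantity. An SPD matrix with nonpositive off-diagonal entries, that is, an SPD M-matrix, is called a \emph{Stieltjes matrix}. For these matrices the Gauss--Seidel method satisfies \eqref{eq:smoother} with $\omega=4$, see Section~\ref{sec:cond}.

We will show that for Stieltjes matrices the worst-case loss with $s\le r$ nonzeros per row has the exact order
\[
\frac{\log(r+1)}{\log(s+1)} .
\]
This holds for any number of columns between $(1+\eps)r$ and a fixed power of $r$. The constants depend on $\eps$, on that power and on $\omega$, but not on $n$ or on the entries of $A$. Thus any fixed power $s=r^\delta$ suffices for a bounded loss, and $s=r^{o(1)}$ does not. For general sparse SPD matrices a bounded loss can require $s\ge r/6$.

The density of $P_{\rm opt}$ is pointed out by Brannick et al.\ \cite{Bra}, who compute sparse approximations by a bootstrap method and test them numerically. The recent extensions of Theorem~\ref{thm:known} to nonsymmetric problems \cite{Krz,NR} impose no sparsity. For aggregation methods, which have $s=1$, Napov and Notay \cite{NN} guarantee a convergence rate through the quality of the aggregates, but do not compare it with $\lambda_{r+1}$. The structure theorems of spectral clustering \cite{MS} approximate eigenvectors by piecewise constant vectors, provided that the graph has well-separated clusters. We know of no published result that determines the dependence of the loss on $s$.

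Several of our tools are borrowed. Lee, Oveis Gharan and Trevisan \cite{LOT} use Lipschitz functions of a spectral embedding as test vectors, and a noisy hypercube as an extremal example. Entrywise powers of a Gram matrix are a standard device in rank bounds \cite{Alon}. Our exchange arguments are modelled on local search for $k$-means \cite{Kan} and on barrier potentials \cite{BSS,LZ}. The final construction follows the pattern of smoothed aggregation \cite{VMB} and is made sparse by Maurey's sampling argument \cite{Pis}.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and logarithms are natural. The constants $c_0,C>0$ are absolute, and $C_\eps$ depends only on $\eps$. Their values may change from line to line.

\section{Lower bounds for sparse interpolation}\label{sec:lower}

If $P$ has $m$ columns and sparse rows, then each row of a product $PY$ lies in a subspace spanned by a few of the $m$ rows of $Y$. The following lemma shows that such subspaces miss most vertices of a cube of high dimension.

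\begin{lemma}\label{lem:cube}
Let $s,m\ge1$ and $k\ge24s\log(2m)$ be integers. Given at most $m^{2s}$ subspaces of $\R^k$ of dimension at most $2s$, at least three quarters of the points $x\in\{\pm1\}^k$ have squared distance at least $k/2$ from all of them.
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection onto one of the subspaces. Let $x$ be uniform on the cube and let $g$ be a standard Gaussian vector. Since $\cosh t\le e^{t^2/2}$,
\[
\E_x e^{|Qx|^2/4}=\E_g\E_x e^{x^TQg/\sqrt2}\le\E_g e^{|Qg|^2/4}\le2^{s}.
\]
Hence the probability that $|Qx|^2\ge k/2$ for one of the subspaces is at most $m^{2s}2^se^{-k/8}\le1/4$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $s\ge1$ and $m\ge r\ge1$ be integers, and let $k=\lceil24s\log(2m)\rceil$. There is a Stieltjes matrix of order $n=k2^k$ with at most $C$ nonzeros per row such that
\[
\mu_{r+1}K_D(P)\ \ge\ c_0\,\frac{\log(r+1)}{\log\bigl(ek/\log(r+1)\bigr)}
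\]
for every $P$ with at most $m$ columns and at most $sn$ nonzeros in total.
\end{theorem}

\begin{proof}
Take an expander graph on $\{1,\dots,k\}$, that is, a graph with degrees at most $C$ whose Laplacian $L_0$ has second eigenvalue at least an absolute constant $g\in(0,1]$; see \cite{HLW}. On the vertex set $\{\pm1\}^k\times\{1,\dots,k\}$, put a copy of this graph on each set $\{x\}\times\{1,\dots,k\}$. Also join $(x,l)$ to $(x',l)$ if $x$ and $x'$ differ exactly in coordinate $l$. Let $A$ be the Laplacian of the resulting graph plus $k^{-1}I$. Then $I\preceq D\preceq CI$.

We first bound $K_D(P)$. Let $V\in\R^{n\times k}$ have the row $x^T$ at the vertex $(x,l)$. Each column of $V$ has squared $A$-norm $4\cdot2^{k-1}+n/k=3n/k$. At least half of the rows of $P$ have at most $2s$ nonzeros. For any $Y$, Lemma~\ref{lem:cube} therefore shows that at least $n/4$ rows of $V-PY$ have squared norm at least $k/2$. Choosing the columns of $Y$ optimally in the $D$-norm gives $3nK_D(P)\ge nk/8$. Hence
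\begin{equation}\label{eq:Klow}
K_D(P)\ge k/24 .
\end{equation}

Next we bound $\mu_{r+1}$. For $J\subseteq\{1,\dots,k\}$, the vectors $(x,l)\mapsto f_l\prod_{i\in J}x_i$ with $f\in\R^k$ form an invariant subspace. These subspaces decompose $\R^n$, and $A$ acts on them as
\[
A_J=L_0+2\diag(\mathbf 1_J)+k^{-1}I.
\]
All but at most one of the eigenvalues of $A_J$ are at least $g$. If $\bar f$ is the mean of $f$, then
\[
\frac{|J|}{k}|f|^2\le|J|\bar f^2+|f-\bar f\mathbf 1|^2\le2\sum_{l\in J}f_l^2+3|f-\bar f\mathbf 1|^2\le\frac3g\,f^TA_Jf .
\]
Let $j\ge1$ be the smallest integer with $\sum_{i\le j}\binom ki\ge r+1$. At most $r$ sets $J$ have fewer than $j$ elements. So at most $r$ eigenvalues of $A$ are below $gj/(3k)$, and
\begin{equation}\label{eq:mulow}
\mu_{r+1}\ge c_0\,j/k .
\end{equation}
Finally, let $\ell=\log(r+1)$. From $(ek/j)^j\ge r+1$ we get
\[
\ell\le j\log(ek/\ell)+j\log(\ell/j)\le j\log(ek/\ell)+\ell/e .
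\]
Thus $j\ge\ell/(2\log(ek/\ell))$, and the claim follows from \eqref{eq:Klow} and \eqref{eq:mulow}.
\end{proof}

If $s$ is fixed and $m$ is at most a fixed power of $r$, then $n$ is polynomial in $r$ and $\mu_{r+1}$ is bounded away from zero. In this case $P_{\rm opt}$ gives uniform convergence, while every sparse $P$ gives a condition number of order at least $\log n$. If $s$ grows with $r$, the order $n$ of the example is superpolynomial in $r$.

Without the sign condition on $A$, the loss cannot be bounded in terms of $r$ at all.

\begin{theorem}\label{thm:dense}
Let $m\ge r\ge1$ and $K_0>0$. There is an SPD matrix of order $n=6mr$ with at most five nonzeros per row and $\mu_{r+1}\ge1/8$ such that every $P$ with at most $m$ columns and $K_D(P)\le K_0$ has at least $nr/6$ nonzeros.
\end{theorem}

\begin{proof}
Consider the products $P'Y$, where $P'\in\R^{2m\times m}$ has fewer than $mr$ nonzeros and $Y\in\R^{m\times r}$. They form finitely many polynomial images of spaces of dimension less than $2mr$. Hence they lie in a proper algebraic subset of $\R^{2m\times r}$. Fix a matrix $F=(f_{ij})$ with $|f_{ij}|\le1$ outside this closed set.

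Take unknowns $g_{ij}$ $(1\le j\le r)$ and $w_{ij}$ $(1\le j\le2r)$, where $1\le i\le2m$. Let $L$ be the matrix of the $n-r$ equations
\[
g_{ij}-\tfrac14g_{i-1,j}=0\quad(i\ge2),\qquad w_{ij}-\tfrac14w_{i,j-1}-\tfrac14f_{ij}g_{ij}=0 .
\]
Here $w_{i0}=0$, and the last term is absent for $j>r$. Put $A=L^TL+\eta I$ with $0<\eta\le1/2$. Each unknown shares an equation with at most four others, and $D\preceq2I$. Deleting the columns of the unknowns $g_{1j}$ from $L$ leaves a square matrix $I-N$, where $N$ has absolute row and column sums at most $1/2$. So $L$ has $n-r$ singular values of size at least $1/2$, and $\mu_{r+1}\ge1/8$.

Let $V\in\R^{n\times r}$ be the basis of the kernel of $L$ whose $l$th column has $g_{1j}=4^{-j}\delta_{jl}$. For each $i$, the $r$ rows of $V$ that belong to $w_{ij}$, $j>r$, are nonzero multiples of the $i$th row of $F$. Suppose that $P$ has fewer than $nr/6=mr^2$ nonzeros. In each of these $2m$ groups of rows, select the sparsest row of $P$. The selected rows have fewer than $mr$ nonzeros in total, and the corresponding entries of $D$ are at least one. By the choice of $F$, there is a $\delta>0$, independent of $P$ and $\eta$, such that the Frobenius norm of $D^{1/2}(V-PY)$ is at least $\delta$ for all $Y$. Since $\tr(V^TAV)=\eta\tr(V^TV)$, we obtain $K_D(P)\ge\delta^2/(\eta\tr(V^TV))$. This exceeds $K_0$ if $\eta$ is small enough.
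\end{proof}

\section{Sparse interpolation for Stieltjes matrices}\label{sec:upper}

We now show that the order in Theorem~\ref{thm:lower} is attained. We first build a tentative coarse space that captures a small but definite fraction of every smooth vector. A polynomial filter then suppresses the rough components, and random sampling restores sparsity.

We write $[x]=xx^T$ and $|x|_R^2=x^TRx$. Two published results are needed. The first is \cite[Theorem 1.4]{MSS}, where equality is assumed in the first hypothesis. Our form follows by adding $r$ deterministic vectors.

\begin{theorem}[Marcus, Spielman, Srivastava]\label{thm:mss}
Let $g_1,\dots,g_n$ be independent random vectors in $\R^r$ with finite support. If $\sum_i\E[g_i]\preceq KI$ and $\E|g_i|^2\le K$ for all $i$, then $\|\sum_i[g_i]\|\le4K$ with positive probability.
\end{theorem}

The second is a subset selection theorem of Avron and Boutsidis \cite{AB}, which rests on the dual set lemma of \cite{BDM}. Here $\sigma_k$ is the $k$th largest singular value.

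\begin{theorem}\label{thm:select}
Let $G\in\R^{k\times N}$ have rank $k$, and let $k<\ell\le N$. Then $G$ has a submatrix $G'$ of at most $\ell$ columns with $\sigma_k(G')\ge\sigma_k(G)(\sqrt\ell-\sqrt k)/(\sqrt\ell+\sqrt N)$.
\end{theorem}

\subsection{Notation and two basic lemmas}

Let $A$ be a Stieltjes matrix, $1\le r<n$ and $0<\eps\le1$. The vector $w=A^{-1}\mathbf 1$ is positive, and $\diag(w)A\diag(w)$ has positive row sums. This scaling, together with the corresponding scaling of the rows of $P$, changes neither the $\mu_i$ nor $K_D(P)$ nor the sparsity of $P$. So we assume that $A$ has nonnegative row sums $a_i$. We also replace $D$ by $\mu_{r+1}D$ and write $D=\diag(d_i)$. Thus $\mu_{r+1}=1$, and we have to bound $K_D(P)$.

For a matrix $F$ with rows $f_1^T,\dots,f_n^T$, define its mass and its energy by
\[
\cM(F)=\sum_id_i|f_i|^2,\qquad
\cE(F)=\tr(F^TAF)=\sum_{i<j}|a_{ij}|\,|f_i-f_j|^2+\sum_ia_i|f_i|^2 .
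\]
The last expression shows that, for any matrix $G$ with rows $g_i^T$,
\begin{equation}\label{eq:contr}
|g_i-g_j|^2\le L|f_i-f_j|^2\ \text{ and }\ |g_i|^2\le L|f_i|^2\ \text{ for all } i,j
\quad\Longrightarrow\quad\cE(G)\le L\,\cE(F).
\end{equation}
For $0<\theta\le1$, let $\Pi_\theta$ be the $D$-orthogonal projection onto the span of the eigenvectors of $D^{-1}A$ with $\mu_i<\theta$. Its rank is at most $r$, and
\begin{equation}\label{eq:tail}
\cM((I-\Pi_\theta)F)\le\cE(F)/\theta .
\end{equation}
Let $V\in\R^{n\times r}$ consist of $A$-orthonormal eigenvectors for $\mu_1,\dots,\mu_r$, and denote its rows by $x_i^T$. Then $\cE(VR^{1/2})=\tr R$ for every SPD matrix $R$.

The first lemma is the source of the fractional power of $r$ in our result. It says that many rows of a matrix of small energy are correlated with a single direction.

\begin{lemma}\label{lem:power}
Let $q\ge1$ be an integer, and let $F\neq0$ satisfy $\cE(F)\le\cM(F)/(16q)$. Let $\cI$ be a set of nonzero rows that carries at least $15/16$ of $\cM(F)$. Then there are $j\in\cI$ and $\cJ\subseteq\cI$ such that
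\[
|f_i^Tf_j|\ge(4r)^{-1/q}|f_i||f_j|\quad(i\in\cJ),\qquad
\sum_{i\in\cJ}d_i|f_i|^2\ge\frac{\cM(F)}{4r}.
\]
\end{lemma}

\begin{proof}
Assume $\cM(F)=1$, and let $c_{ij}$ be the cosine of the angle between $f_i$ and $f_j$. Put $g_i=|f_i|\,(f_i/|f_i|)^{\otimes q}$, with $g_i=0$ if $f_i=0$. Since $1-t^q\le q(1-t)$ on $[-1,1]$,
\[
|g_i-g_j|^2=(|f_i|-|f_j|)^2+2|f_i||f_j|(1-c_{ij}^q)\le q|f_i-f_j|^2 .
\]
By \eqref{eq:contr} and \eqref{eq:tail}, $D^{1/2}G$ is within Frobenius distance $1/4$ of a matrix of rank at most $r$. The same holds for its submatrix with rows in $\cI$. The $r$ largest squared singular values of this submatrix therefore sum to at least $15/16-1/16$, and the largest is at least $1/(2r)$. The Gram matrix of its rows is similar to the matrix with $(j,i)$ entry $c_{ij}^q\,d_i|f_i|^2$. The row sum bound for the spectral radius gives a $j\in\cI$ with
\[
\sum_{i\in\cI}d_i|f_i|^2|c_{ij}|^q\ge\frac1{2r}.
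\]
The terms with $|c_{ij}|^q<1/(4r)$ contribute at most $1/(4r)$. The other indices form $\cJ$.
\end{proof}

To pass from traces to spectral norms we use a potential. For a positive semidefinite $S$ of order $k\le r$, and for $t>0$ and $u>\|S\|$, let
\[
\Phi_t(S,u)=t\log u-\log\det(I-S/u),\qquad R=(uI-S)^{-1}.
\]
The potential is increasing in $S$, and its gradient with respect to $S$ is $R$. It is at least $t\log u$, and it tends to infinity as $u\downarrow\|S\|>0$. Moreover,
\begin{equation}\label{eq:stat}
u\,\partial_u\Phi_t=t-\tr(RS),\qquad u\tr R=k+\tr(RS).
\end{equation}

\begin{lemma}\label{lem:update}
Let $0\preceq S'\preceq S-S_-+S_+$ with $S_\pm\succeq0$. Put $y=\tr(RS_-)$ and $z=\tr(RS_+)$. If $z<1$, then $\|S'\|<u$ and
\[
\Phi_t(S',u)\le\Phi_t(S,u)-\log\bigl((1+y)(1-z)\bigr).
\]
\end{lemma}

\begin{proof}
Let $Y=R^{1/2}S_-R^{1/2}$ and $Z=R^{1/2}S_+R^{1/2}$. Then $R^{1/2}(uI-S')R^{1/2}\succeq I+Y-Z\succ0$, and
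\[
\det(I+Y-Z)=\det(I+Y)\det\bigl(I-(I+Y)^{-1/2}Z(I+Y)^{-1/2}\bigr)\ge(1+y)(1-z).\qedhere
\]
\end{proof}

\subsection{The tentative coarse space}

We call a matrix with $n$ rows \emph{admissible} if its entries can be written as $\alpha_{ic}\beta_{ic}$ with
\[
\alpha_{ic}\ge0,\qquad\sum_c\alpha_{ic}\le1,\qquad\sum_id_i\alpha_{ic}\beta_{ic}^2\le1 .
\]
By the Cauchy--Schwarz inequality, an admissible $P$ satisfies $\|D^{1/2}P\|\le1$. Deleting columns preserves admissibility.

A \emph{fractional aggregation} with $N$ aggregates consists of weights $\alpha_{ic}\ge0$ with $\sum_{c=0}^N\alpha_{ic}=1$ and of centers $y_1,\dots,y_N\in\R^r$. We always set $y_0=0$. Its masses and its scatter matrix are
\[
\pi_c=\sum_id_i\alpha_{ic},\qquad S=\sum_i\sum_{c=0}^Nd_i\alpha_{ic}[x_i-y_c].
\]
For $c\ge1$, replacing $y_c$ by the centroid $\pi_c^{-1}\sum_id_i\alpha_{ic}x_i$ does not increase $S$ in the order $\preceq$. Let $P_1$ be the admissible matrix with the columns $p_c=(\alpha_{ic}\pi_c^{-1/2})_i$, $1\le c\le N$, where $p_c=0$ if $\pi_c=0$. The \emph{defect}
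\[
\Delta_\theta=\sum_{c=1}^N\bigl(1-\|\Pi_\theta p_c\|_D^2\bigr)
\]
measures how many columns of $P_1$ are wasted on rough vectors. Since $\|D^{1/2}P_1\|\le1$ and $\Pi_\theta$ has rank at most $r$, we have $N-r\le\Delta_\theta\le N$.

\begin{lemma}\label{lem:merge}
Let $R$ be SPD, and let a fractional aggregation with $\Delta_\theta>0$ be given. Then there is a fractional aggregation with one aggregate fewer and with scatter matrix $S'\preceq S+S_+$, where $S_+\succeq0$ and
\[
\tr(RS_+)\le8\,\frac{\theta^{-1}\tr R+\tr(RS)}{\Delta_\theta}.
\]
\end{lemma}

\begin{proof}
An aggregate of mass zero can be deleted. So assume that the masses are positive and that $y_1,\dots,y_N$ are the centroids. For $c\ge1$ let $\varrho_c=|y_c-y_b|_R$, where $y_b$ is a nearest center with $b\ne c$, $0\le b\le N$. Moving all of aggregate $c$ to $y_b$ adds $S_+=\pi_c[y_c-y_b]$ to $S$. Thus we have to bound $\min_c\pi_c\varrho_c^2$.

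Define $\psi:\R^r\to\R^N$ by $\psi_c(x)=\max\{0,\varrho_c/2-|x-y_c|_R\}$. The components are positive on disjoint open balls. If $x$ and $x'$ lie in the balls of $c$ and $c'\neq c$, then $\psi_c(x)+\psi_{c'}(x')\le|x-x'|_R$. Hence $\psi$ is $1$-Lipschitz with respect to $|\cdot|_R$. Moreover, $\psi(0)=0$ and $\psi(y_c)=(\varrho_c/2)e_c$.

Consider the functions of the pairs $(i,c)$, with the inner product given by the weights $d_i\alpha_{ic}$. The functions that do not depend on $c$ form a copy of $\R^n$ with the $D$-inner product. The normalized indicator function of aggregate $c$ has inner product $p_c^TDv$ with $v\in\R^n$. So its squared distance from $\ran(\Pi_\theta)$ is $1-\|\Pi_\theta p_c\|_D^2$.

For vector-valued functions we add the squared distances of the components. The function $(i,c)\mapsto\psi(y_c)$ is within distance $\tr(RS)^{1/2}$ of $(i,c)\mapsto\psi(x_i)$. By \eqref{eq:contr} and \eqref{eq:tail}, the latter is within distance $(\theta^{-1}\tr R)^{1/2}$ of $\ran(\Pi_\theta)$. Therefore
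\[
\sum_{c=1}^N\frac{\pi_c\varrho_c^2}4\bigl(1-\|\Pi_\theta p_c\|_D^2\bigr)\le2\bigl(\theta^{-1}\tr R+\tr(RS)\bigr).\qedhere
\]
\end{proof}

From now on we fix an integer $q\ge1$ and put
\[
\theta=\frac1{16q},\qquad\gamma=(4r)^{-1/q}.
\]

\begin{lemma}\label{lem:base}
There is a fractional aggregation with $\Delta_\theta\le\eps r$ and $\|S\|\le C_\eps(q+\log(4r))$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $q_0=\lceil10\log(4r)\rceil$ and $u_0=96q_0$. Minimize $\Phi_r(S,u)$ over all fractional aggregations with $257r$ aggregates and all $u\ge u_0$ with $u>\|S\|$. The minimum exists, because the centers may be confined to the convex hull of the $x_i$. We claim that $u=u_0$ at the minimum, so that $\|S\|<u_0$.

Suppose that $u>u_0$. Then \eqref{eq:stat} gives $\tr(RS)=r$ and $\tr R=2r/u\le r$. Let $\varrho_i=\min_c|x_i-y_c|_R$ and $\delta_{ij}=|x_i-x_j|_R$. Note that $\varrho_i\le|x_i|_R$ and $|\varrho_i-\varrho_j|\le\delta_{ij}$. Since $S$ is linear in the weights, optimality implies that $\alpha_{ic}>0$ only if $|x_i-y_c|_R=\varrho_i$. Hence $\sum_id_i\varrho_i^2=r$.

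On the indices with $\varrho_i>0$, the numbers
\[
c_{ij}=\frac{2\varrho_i\varrho_j}{\varrho_i^2+\varrho_j^2+\delta_{ij}^2}
=2\int_0^\infty\varrho_ie^{-\tau\varrho_i^2}\,\varrho_je^{-\tau\varrho_j^2}\,e^{-\tau\delta_{ij}^2}\,d\tau
\]
form a positive semidefinite matrix with unit diagonal, because the Gaussian kernel is positive semidefinite. So there are vectors $f_i$ with lengths $\varrho_i$ and cosines $c_{ij}$. They satisfy
\[
|f_i-f_j|^2=(\varrho_i-\varrho_j)^2+2\varrho_i\varrho_j(1-c_{ij})\le2(\varrho_i-\varrho_j)^2+\delta_{ij}^2\le3\delta_{ij}^2 .
\]
Thus $\cM(F)=r$, and \eqref{eq:contr} gives $\cE(F)\le3\tr R\le r/(16q_0)$. Lemma~\ref{lem:power}, applied with $q_0$, yields $j$ and $\cJ$ such that $\sum_{i\in\cJ}d_i\varrho_i^2\ge1/4$ and $c_{ij}\ge9/10$ for $i\in\cJ$. The inequality of arithmetic and geometric means gives $c_{ij}\le\varrho_i/(\varrho_i^2+\delta_{ij}^2)^{1/2}$. Hence $\delta_{ij}^2\le\varrho_i^2/4$ for $i\in\cJ$.

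Choose $\eta\in(0,1]$ with $\eta\sum_{i\in\cJ}d_i\varrho_i^2=1/4$. For each $i\in\cJ$, move the fraction $\eta$ of its weights to a new aggregate with center $x_j$. This changes $S$ to $S-S_-+S_+$ with $\tr(RS_-)=1/4$ and $\tr(RS_+)\le1/16$. Now $\Delta_1\ge256r$. So Lemma~\ref{lem:merge}, with $1$ in place of $\theta$, removes one aggregate and adds at most $16r/(256r)=1/16$ to $\tr(RS_+)$. Since $\frac54\cdot\frac78>1$, Lemma~\ref{lem:update} contradicts minimality. This proves the claim.

\emph{Step 2.} Let $t=\eps r/32$ and $u_1=\max\{2u_0,\,2r/(\theta t)\}$. Starting from the aggregation of Step 1, we repeat the following as long as $\Delta_\theta>\eps r$. Choose $u\ge u_1$, $u>\|S\|$, to minimize $\Phi_t(S,u)$. By \eqref{eq:stat}, $\tr(RS)\le t$ and $\tr R\le2r/u\le\theta t$. Lemma~\ref{lem:merge} then removes an aggregate with $\tr(RS_+)\le16t/(\eps r)=1/2$. By Lemma~\ref{lem:update}, this increases the potential by at most $\log2$.

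Initially $\Phi_t(S,u_1)\le t\log u_1+r\log2$, and there are at most $257r$ repetitions. At the end, $t\log u\le t\log u_1+258r\log2$ for some $u>\|S\|$. Hence $\|S\|\le C_\eps u_1\le C_\eps(q+\log(4r))$.
\end{proof}

The columns of $P_1$ may still be $D$-orthogonal to some vectors in $\ran(\Pi_\theta)$. The next lemma supplies columns that detect all of these vectors. Let $U\in\R^{n\times k}$, $k\le r$, be a $D$-orthonormal basis of $\ran(\Pi_\theta)$, with rows $w_i^T$.

\begin{lemma}\label{lem:detect}
There is an admissible matrix $P_2$ with at most $Cr\gamma^{-6}$ columns such that $|P_2^TDv|\ge(\gamma/8)\|v\|_D$ for all $v\in\ran(\Pi_\theta)$.
\end{lemma}

\begin{proof}
Assume $k\ge1$, and let $\delta=\gamma^2/64$ and $t=r/\delta$. We successively construct directions $\zeta_c\in\R^k$ and numbers $\beta_{ic}$, starting with only $\zeta_0=0$ and $\beta_{i0}=0$. For weights $\alpha_{ic}\ge0$ with $\sum_{c\ge0}\alpha_{ic}=1$, put
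\[
S=\sum_{i,c}d_i\alpha_{ic}[w_i-\beta_{ic}\zeta_c].
\]
In each round we minimize $\Phi_t(S,u)$ over the weights and over $u\ge1-\delta$, $u>\|S\|$. We stop if $u=1-\delta$.

Suppose that $u>1-\delta$. Then \eqref{eq:stat} gives $\tr(RS)=t$ and $\tr R\le t(1+\delta)/(1-\delta)$, so $\tr(RS)\ge(1-2\delta)\tr R$. The matrix $F=UR^{1/2}$ has $\cM(F)=\tr R$ and $\cE(F)\le\theta\cM(F)$. Let
\[
\chi_i=\sum_c\alpha_{ic}|w_i-\beta_{ic}\zeta_c|_R^2.
\]
Since weight can be moved to $c=0$, optimality gives $\chi_i\le|f_i|^2$. Consequently $\cM(F)\ge t$, and the nonnegative numbers $d_i(|f_i|^2-\chi_i)$ sum to at most $2\delta\cM(F)$. By Markov's inequality, the set $\cI$ of nonzero rows with $\chi_i\ge(1-\gamma^2/2)|f_i|^2$ carries at least $15/16$ of $\cM(F)$.

Take $j$ and $\cJ$ from Lemma~\ref{lem:power}. Then $\sum_{i\in\cJ}d_i\chi_i\ge t/(8r)\ge1$. Add the direction $\zeta_c=w_j$, and let $\beta_{ic}\zeta_c$ be the $R$-orthogonal projection of $w_i$ onto it. For $i\in\cJ$,
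\[
|w_i-\beta_{ic}\zeta_c|_R^2\le(1-\gamma^2)|f_i|^2\le(1-\gamma^2/2)\chi_i .
\]
Move a common fraction of the weights of the rows in $\cJ$ to the new direction, chosen so that $y=\gamma^2/4$ in Lemma~\ref{lem:update}. Then $z\le(1-2y)y$ and $(1+y)(1-z)\ge1+y^2$. So the potential drops by at least $\gamma^4/32$. In the first round it is at most $\Phi_t(I,2)\le2t$, and it is always at least $t\log(1-\delta)\ge-t$. Hence we stop after adding at most $96t\gamma^{-4}\le Cr\gamma^{-6}$ directions.

At that point $S\preceq(1-\delta)I$. For $c\ge1$, rescale $\zeta_c$ and the $\beta_{ic}$, keeping their products fixed, so that $\sum_id_i\alpha_{ic}\beta_{ic}^2=1$. If this sum is zero, absorb $c$ into the index $0$ instead. Let $P_2=(\alpha_{ic}\beta_{ic})_{c\ge1}$. For $v=U\xi$, let $g$ be the vector with entries $\zeta_c^T\xi$. Then
\[
(1-\delta)\|v\|_D^2\ge\xi^TS\xi=\|v\|_D^2-2g^TP_2^TDv+|g|^2\ge\|v\|_D^2-|P_2^TDv|^2 .\qedhere
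\]
\end{proof}

We now keep only as many columns of $P_2$ as are needed to complement $P_1$.

\begin{lemma}\label{lem:tent}
There are a fractional aggregation with $N$ aggregates, an admissible matrix $P_2$ with $N'$ columns and a matrix $Z\in\R^{N'\times r}$ with the following properties.
\begin{enumerate}
\item[(a)] $N+N'\le r+2\eps r+\lceil\eps r\rceil$.
\item[(b)] $\|S\|\le q\Lambda$ and $\|Z\|^2\le q\Lambda$, where $\Lambda=C_\eps\gamma^{-9}\ge4$.
\item[(c)] Let $Y$ have the rows $\sum_c\alpha_{ic}y_c^T$, and let $W=Y+P_2Z$. Then $\Pi_\theta(V-W)=0$ and $\|D^{1/2}(V-W)\|^2\le4q\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the aggregation of Lemma~\ref{lem:base}, with the aggregates of mass zero deleted. Denote its matrices $S$ and $Y$ by $S_0$ and $Y_0$. Since $q+\log(4r)=q(1+\log(1/\gamma))\le q/\gamma$, Jensen's inequality gives
\[
\|D^{1/2}(V-Y_0)\|^2\le\|S_0\|\le C_\eps q/\gamma .
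\]
If $k=0$, then $N=\Delta_\theta\le\eps r$ and we take $N'=0$. So let $k\ge1$.

The matrix $G_1=U^TDP_1$ has norm at most one, and $\tr(I-G_1^TG_1)=\Delta_\theta\le\eps r$. So at least $N-2\eps r$ eigenvalues of $G_1G_1^T$ are at least $1/2$. The eigenvectors for the eigenvalues below $1/2$ span a space $\mathcal W\subseteq\R^k$ of dimension $k'\le r-N+2\eps r$.

Take $P_2$ from Lemma~\ref{lem:detect}. Project the columns of $U^TDP_2$ onto $\mathcal W$ and apply Theorem~\ref{thm:select} with $\ell=k'+\lceil\eps r\rceil\le2r$. If there are at most $\ell$ columns we keep them all, and if $k'=0$ we keep none. Call the selected matrix $P_2$ again. Then (a) holds. Since $\sqrt\ell-\sqrt{k'}\ge\eps\sqrt r/3$, the matrix $G_2=U^TDP_2$ satisfies
\[
\|G_2\|\le1,\qquad|G_2^T\xi|\ge\sigma|\xi|\quad(\xi\in\mathcal W),\qquad\text{where }\sigma=c_0\eps\gamma^4\le1 .
\]
For $\xi=\xi_1+\xi_2$ with $\xi_1\perp\mathcal W$ and $\xi_2\in\mathcal W$, we have $|G_1^T\xi|\ge|\xi_1|/\sqrt2$ and $|G_2^T\xi|\ge\sigma|\xi_2|-|\xi_1|$. It follows that the $k$th singular value of $(G_1\ \,G_2)$ is at least $\sigma/4$. So the equation
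\[
G_1Z_1+G_2Z=U^TD(V-Y_0)
\]
has a solution with $\|Z_1\|^2,\|Z\|^2\le16\|S_0\|/\sigma^2\le C_\eps q\gamma^{-9}$.

Add $\pi_c^{-1/2}$ times the $c$th row of $Z_1$ to the center $y_c$. Then $Y=Y_0+P_1Z_1$ and $S\preceq2S_0+2Z_1^TZ_1$. This gives (b) and $U^TD(V-W)=0$. Finally, $\|D^{1/2}(V-W)\|\le\|S\|^{1/2}+\|Z\|$, which completes the proof of (c).
\end{proof}

\subsection{Smoothing and sampling}

The last lemma turns random sparse approximations of the rows of $V$ into an interpolation operator.

\begin{lemma}\label{lem:round}
Let a list of $m$ vectors in $\R^r$ be given. Let $\xi_1,\dots,\xi_n$ be independent random vectors with finite support, each of which is always a linear combination of at most $s$ vectors of the list, $s\ge1$. Let $\bar V$ be a fixed matrix with rows $\bar x_i^T$ such that $\sum_id_i\E[\xi_i-\bar x_i]\preceq\eps KI$. Then there is a $P$ with at most $m+\eps r$ columns and at most $s$ nonzeros per row such that
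\[
K_D(P)\le1+\bigl(\|D^{1/2}(V-\bar V)\|+2\sqrt K\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Taking traces shows that at most $\eps r$ indices have $d_i\E|\xi_i-\bar x_i|^2>K$. For these indices, add $\bar x_i$ to the list and set $\xi_i=\bar x_i$. Theorem~\ref{thm:mss} gives an outcome with $\|\sum_id_i[\xi_i-\bar x_i]\|\le4K$. The matrix with rows $\xi_i^T$ equals $PQ$, where the rows of $Q$ are the vectors of the list and $P$ has at most $s$ nonzeros per row. Thus
\[
\|D^{1/2}(V-PQ)\|\le\|D^{1/2}(V-\bar V)\|+2\sqrt K.
\]
Write any $v\in\R^n$ as $Vg+v'$, with $v'$ in the span of the eigenvectors for $\mu_{r+1},\dots,\mu_n$. Then $\|v\|_A^2=|g|^2+\|v'\|_A^2$ and $\|v'\|_D\le\|v'\|_A$. Hence $\|v-PQg\|_D\le\|D^{1/2}(V-PQ)\|\,|g|+\|v'\|_A$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A\in\R^{n\times n}$ be a Stieltjes matrix, $1\le r<n$ and $0<\eps\le1$.
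\begin{enumerate}
\item[(a)] For every integer $p\ge1$ there is a $P$ with at most $\lceil(1+\eps)r\rceil$ columns and at most $C_\eps r^{1/p}$ nonzeros per row such that $\mu_{r+1}K_D(P)\le Cp$.
\item[(b)] For every integer $s$ with $1\le s\le r$ there is a $P$ with at most $\lceil(1+\eps)r\rceil$ columns and at most $s$ nonzeros per row such that
\[
\mu_{r+1}K_D(P)\le C_\eps\,\frac{\log(r+1)}{\log(s+1)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the normalization above. It suffices to obtain $\lceil(1+4\eps)r\rceil$ columns. For (a), let $q=45p$ and take the objects of Lemma~\ref{lem:tent}.

\emph{Smoothing.} Let $\tau=15/\theta=240q$ and $T=(D+\tau A)^{-1}D$. Since $D+\tau A$ is a Stieltjes matrix and $A\mathbf 1\ge0$, the matrix $T$ is nonnegative and has row sums at most one. It is self-adjoint in the $D$-inner product, with eigenvalues $1/(1+\tau\mu_i)$. Let $\nu=\lceil\log_2\Lambda\rceil$, and consider the usual polynomial of majority voting,
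\[
h(z)=\sum_{l\ge\nu/2}\binom\nu lz^l(1-z)^{\nu-l}=\sum_{l=0}^\nu h_lz^l .
\]
On $[0,1]$ we have $0\le h\le1$, and Markov's inequality gives $1-h(z)\le2(1-z)$. For $0\le z\le1/16$ we have $h(z)\le2^\nu z^{\nu/2}\le1/\Lambda$. Moreover, $\sum_lh_l=1$, and $L=\sum_l|h_l|$ satisfies $1\le L\le3^\nu\le3\Lambda^2$.

Put $H=h(T)$ and $\bar V=HW$, so that $V-\bar V=(I-H)V+H(V-W)$. The columns of $(I-H)V$ are $D$-orthogonal, with squared $D$-norms
\[
\mu_i^{-1}\bigl(1-h(1/(1+\tau\mu_i))\bigr)^2\le2\tau=480q .
\]
The columns of $V-W$ lie in the kernel of $\Pi_\theta$, on which the eigenvalues of $T$ are at most $1/16$. Hence $\|D^{1/2}H(V-W)\|^2\le4q/\Lambda\le q$. Together these bounds give
\begin{equation}\label{eq:bias}
\|D^{1/2}(V-\bar V)\|\le23\sqrt q .
\end{equation}

\emph{Sampling.} Write the entries of $P_2$ as $\alpha'_{jb}\beta_{jb}$ and the rows of $Z$ as $z_b^T$. For each $j$ define two random vectors. Let $\hat y_j=y_c$ with probability $\alpha_{jc}$. Let $\hat z_j=\beta_{jb}z_b$ with probability $\alpha'_{jb}$, and $\hat z_j=0$ with the remaining probability. Then $\E(\hat y_j+\hat z_j)$ is the $j$th row of $W$, and
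\begin{equation}\label{eq:mom}
\sum_jd_j\E[\hat y_j-x_j]=S\preceq q\Lambda I,\qquad\sum_jd_j\E[\hat z_j]\preceq Z^TZ\preceq q\Lambda I .
\end{equation}
We also set $x_0=\hat y_0=\hat z_0=0$.

For a given row $i$, draw $l$ with probability $|h_l|/L$ and put $\varsigma=L\operatorname{sign}h_l$. Then draw $j$ with probability $(T^l)_{ij}$, and $j=0$ with the remaining probability. With fresh samples of $\hat y_i$, $\hat y_j$ and $\hat z_j$, let
\[
\hat\xi_i=(1-\varsigma)\hat y_i+\varsigma(\hat y_j+\hat z_j).
\]
This is a linear combination of at most three of the $N+N'$ vectors $y_c$ and $z_b$. Since $\E\varsigma=1$, its mean is the $i$th row $\bar x_i$ of $HW$. To bound its covariance we write
\[
\hat\xi_i-x_i=(1-\varsigma)(\hat y_i-x_i)+\varsigma(\hat y_j-x_j)+\varsigma\hat z_j+\varsigma(x_j-x_i).
\]
By self-adjointness, $\sum_id_i(T^l)_{ij}\le d_j$. So \eqref{eq:mom} controls the first three terms. For the last term, let $v=Vg$ with $|g|=1$, and let $v_0=0$. Conditionally on $l$,
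\[
\sum_id_i\E(v_j-v_i)^2\le2v^TD(I-T^l)v\le2l\tau\|v\|_A^2\le2\nu\tau .
\]
The covariance is at most the second moment about $x_i$. Therefore
\[
\sum_id_i\E[\hat\xi_i-\bar x_i]\preceq4L^2(6q\Lambda+2\nu\tau)I\preceq Cq\Lambda^5I .
\]

Let $\xi_i$ be the average of $\lceil C\Lambda^5/\eps\rceil$ independent copies of $\hat\xi_i$, drawn independently for each $i$. Lemma~\ref{lem:round} applies with $K=q$, and \eqref{eq:bias} gives $K_D(P)\le1+625q$. The number of columns is at most $r+\lfloor3\eps r\rfloor+\lceil\eps r\rceil\le\lceil(1+4\eps)r\rceil$. The number of nonzeros per row is at most $C_\eps\gamma^{-45}=C_\eps(4r)^{1/p}$. This proves (a).

For (b), let $C_\eps'\ge2$ be a constant valid for the sparsity bound in (a). If $s\ge(C_\eps')^2$, apply (a) with $p=\lceil2\log r/\log s\rceil$, for which $C'_\eps r^{1/p}\le s$. If $s<(C_\eps')^2$, take the aggregation of Lemma~\ref{lem:base} with $q=1$. It has at most $r+\eps r$ aggregates. Apply Lemma~\ref{lem:round} with $\xi_i=\hat y_i$, $\bar V=V$ and $K=\|S\|/\eps$. This gives at most one nonzero per row and $K_D(P)\le C_\eps\log(r+1)$, which suffices because $s$ is bounded in terms of $\eps$.
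\end{proof}

\section{The loss with respect to the condition number}\label{sec:cond}

We first check \eqref{eq:smoother} for the Gauss--Seidel method. Here $D=\diag(A)$ again, and by diagonal scaling we may assume $D=I$. Then $M=I-N$ with $N$ strictly lower triangular, and $X=M^TM$. From $2v^TMv=|v|^2+v^TAv$ we get $X\succeq I/4$. If $A$ is a Stieltjes matrix, then $N$ is nonnegative, and the Perron--Frobenius theorem gives $\|N\|\le\|N+N^T\|<1$. So \eqref{eq:smoother} holds with $\omega=4$. For the matrices of Theorem~\ref{thm:dense} we have $\|M\|\le5$, so it holds with $\omega=25$.

Combining the upper and lower bounds gives the result announced in the introduction.

\begin{corollary}\label{cor:main}
Fix $0<\eps\le1$, $a\ge2$ and $\omega\ge4$. To each Stieltjes matrix assign a smoother satisfying \eqref{eq:smoother}, for instance the Gauss--Seidel method. Let $1\le s\le r$ and $(1+\eps)r\le m\le(r+1)^a$ be integers. Then
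\[
c_1\,\frac{\log(r+1)}{\log(s+1)}\ \le\ \sup_A\ \inf_P\ \lambda_{r+1}\,\kappa(B_{STG}A)\ \le\ c_2\,\frac{\log(r+1)}{\log(s+1)} .
\]
Here $A$ ranges over the Stieltjes matrices of order greater than $m$, and $P$ over the interpolation operators with at most $m$ columns and at most $s$ nonzeros per row. The constants $c_1,c_2>0$ depend only on $\eps$, $a$ and $\omega$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:known} and \eqref{eq:smoother}, $\lambda_{r+1}\kappa(B_{STG}A)$ and $\mu_{r+1}K_D(P)$ agree up to a factor $\omega^2$. The upper bound is then Theorem~\ref{thm:upper}(b). In Theorem~\ref{thm:lower} we have $k\le25(a+1)s\log(r+1)$, so the denominator there is at most $\log(68(a+1)s)$. This gives the lower bound.
\end{proof}

The quantity in the corollary equals $\lambda_{r+1}/(1-\rho(E_{STG}))$, and also $\lambda_{r+1}/(1-\|E_{TG}\|_A^2)$. So the same order describes how much of the optimal gap between the convergence factor and one is lost.

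\section{Conclusion}

We determined, up to constants, the worst-case price of sparsity in the optimal two-grid method, for smoothers that are spectrally equivalent to the diagonal. For Stieltjes matrices and a fixed fraction of additional coarse variables, $s$ nonzeros per row cost a factor of order $\log(r+1)/\log(s+1)$ in the condition number. For general sparse SPD matrices, a bounded loss can require a fixed fraction of the $nr$ entries of $P_{\rm opt}$.

Our constants are large, the construction uses eigenvectors, and the columns of $P$ need not be local in the graph of $A$. We do not know whether operators of the same quality can be computed at a cost comparable to a usual AMG setup.

\end{document}
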